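# A Sharp Rate of Agnostic Learning for Almost Every Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization (ERM) over a nonconvex class, such as a family of neural networks, has excess risk of order $n^{-1/2}$ in the worst case. The exponent does not improve when constants may depend on the distribution. Mendelson and Williamson proposed in 2002 that fast rates hold for "most" targets, but the rate that holds outside a null set of targets has remained unknown. We determine it up to logarithms. For every bounded class of VC dimension or pseudo-dimension $d$, every input distribution, and almost every target in the sense of prevalence, ERM has expected excess risk $\widetilde O(n^{-1/2-1/(2d)})$. No margin, noise or convexity condition is assumed. For network classifiers with $p\ge2$ inputs, $d$ can be replaced by $p$, whatever the width and depth. The exponent is optimal: for each $d$ there is a class on which every proper learner fails to improve it on a non-null set of targets. In particular, the rate $1/n$ need not hold almost everywhere once $d\ge2$.

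## I. Introduction

### A. Background and paper contributions

In agnostic learning, a predictor is compared with the best member of a class, and nothing is assumed about the labels. For a VC class, the worst-case excess risk after $n$ examples is of order $n^{-1/2}$ [1]. For each fixed distribution, ERM attains $o(n^{-1/2})$ [2]. Already for thresholds, however, no learner attains any prescribed $o(n^{-1/2})$ rate on all distributions [3].

These results do not say whether slow convergence is common, and a small example suggests that it is fragile. Take threshold classifiers $\operatorname{sign}(x-t)$, inputs uniform on $[-1,1]$, and labels $\pm1$ whose conditional mean, or *target*, is $\eta(x)=\frac12\operatorname{sign}(x)|x|^a$. Table I lists the rates given, up to logarithms, by the margin theory [4], [5]. The third target is learned almost as slowly as the worst case. Adding an arbitrarily small nonzero constant to it produces a simple zero, and the rate improves to $n^{-2/3}$.

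**Table I.** Three targets for threshold classifiers.

| | $a=0$ | $a=1$ | $a=9$ |
|---|---|---|---|
| Order of the excess risk of threshold $t$ | $\lvert t\rvert$ | $\lvert t\rvert^2$ | $\lvert t\rvert^{10}$ |
| Rate of ERM | $n^{-1}$ | $n^{-2/3}$ | $n^{-10/19}$ |

Mendelson and Williamson [6] proposed that nonconvex classes have fast rates for "most" targets; the quotation marks are theirs. They proved such rates for targets that keep a suitable distance from those with several best approximations. This leaves open how much of the target space is covered, and what happens on the rest. We study the measure-theoretic form of the problem: *which rate holds for almost every target?* To our knowledge, no polynomial improvement over $n^{-1/2}$ was known for general VC classes, and $1/n$ had not been ruled out. We prove the following.

1. For a class of pseudo-dimension $d$, almost every target has a unique best approximation $f^*$. Up to logarithms, the excess risk of $f$ is at least a constant times $\|f-f^*\|^{d+1}$. Thus a Bernstein condition holds almost everywhere without being assumed.
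2. ERM attains the rate $n^{-1/2-1/(2d)}\log^7n$ for almost every target. A finite-sample version holds for a small random perturbation of an arbitrary target.
3. For network classifiers with $p\ge 2$ inputs and $m\ge 2$ unrestricted real weights, the same holds with $\min\{p,m\}$ in place of $d$.
4. For every $d$, there is a class of VC dimension $d$ on which no proper learner improves the exponent $1/2+1/(2d)$ for almost every target.

### B. Related works

Three lines of work bear on the problem.

1. *Conditions for fast rates.* Rates beyond $n^{-1/2}$ follow from convexity [7], margin conditions [4], [5], Bernstein and mixability conditions [8], [9], or quadratic growth [10]. The closest work is [6] and its sequel by Mendelson [11], which obtains a Bernstein condition by sliding the target along the ray from its best approximation. We use this sliding idea. The constants in those bounds diverge near targets with several best approximations, where uniform rates are slow [12], [13].
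2. *Generic behavior of minimizers.* Generic uniqueness is classical for best approximations [14] and for maximizers of Gaussian processes [15], but it gives no rate. Generic quadratic growth is known in finite-dimensional semialgebraic optimization [16]. A VC class usually spans an infinite-dimensional space, and our lower bound shows that quadratic growth can then fail on a non-null set. We use the null sets of Christensen [17] and Hunt, Sauer and Yorke [18]. Our perturbation is a sum over scales, like the one in Hunt and Kaloshin's embedding theorem [19].
3. *Isolation and factorization.* The isolation lemma [20] shows that random weights single out one member of a finite family. Our central estimate is a Gaussian analogue of Ta-Shma's proof of it by an injection [21]. We keep the perturbation pointwise small by using the duality between factorization norms and weighted trace norms [22]. The exponent $1/(2d)$ also appears in the discrepancy of VC classes [23].

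The first line assumes a growth condition, and the second yields none for general VC classes. We derive such a condition for almost every target, and show that its exponent is the best possible.

Section II fixes the model. Section III defines isolated targets, and Section IV builds a random perturbation that produces them. Section V states the upper and lower bounds, and Section VI discusses their scope. The longer proofs are in the appendices.

### C. Notation list

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mu)$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the norms of $L_1(\mu)$, $L_\infty(\mu)$. In Euclidean space, $|u|$ is the norm, $u\cdot v$ the inner product, and $\operatorname{vol}$ the Lebesgue measure. The positive constants $C$ and $c$ may change between occurrences. They depend only on the quantities $d,\kappa,A$ of Section II.

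## II. Learning model

Let $(\Omega,\mu)$ be a probability space and $\mathcal F$ a class of measurable functions $\Omega\to[-1,1]$. The learner receives $n$ independent copies of $(X,Y)$, where $X\sim\mu$ and $Y\in[-1,1]$. The target is $\eta(x)=\mathbb E[Y\mid X=x]$, and the excess squared risk of $f$ is

$$\mathcal E_\eta(f)\triangleq\|f-\eta\|^2-\inf_{f'\in\mathcal F}\|f'-\eta\|^2. \tag{1}$$

We use (1) for all $\eta\in L_\infty(\mu)$, and reserve the word "target" for $\|\eta\|_\infty\le1$. Binary classification is the case in which $Y$ and all members of $\mathcal F$ take the values $\pm1$. Then $\|f-f'\|^2=4\mu(f\ne f')$, and (1) is four times the excess probability of misclassification.

A learner is *proper* if its output $\hat f_n$ belongs to $\mathcal F$. An *ERM* is a measurable proper learner whose empirical risk is within $1/n$ of the infimum over $\mathcal F$.

**Assumption 1.** The class $\mathcal F$ has pseudo-dimension $d$, with $1\le d<\infty$. It satisfies the usual measurability condition of being image admissible Suslin [24].

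For classifiers, $d$ is the VC dimension. By Haussler's packing bound [25], for every probability measure $Q$ and $r\in(0,1]$ there is a subset $\mathcal N\subset\mathcal F$ with

$$\operatorname{card}(\mathcal N)\le Cr^{-d},\qquad \min_{f'\in\mathcal N}\|f-f'\|^2_{L_2(Q)}\le r\quad\text{for all }f\in\mathcal F. \tag{2}$$

Hence the closure $\overline{\mathcal F}$ of $\mathcal F$ in $L_2(\mu)$ is compact. Every $\eta$ therefore has a *best approximation*, that is, some $f^*\in\overline{\mathcal F}$ with $\mathcal E_\eta(f^*)=0$.

Our rates are stated in terms of an exponent that can be much smaller than $d$.

**Assumption 2.** There are $\kappa\ge1$ and $A\ge1$ with the following property. Take any finite matrix $M_{ik}=f_i(x_k)$ with $f_i\in\mathcal F$ and $x_k\in\Omega$, any probability vectors $P,Q$, and any $r\in(0,1]$. Then some matrix $M'$ of rank at most $Ar^{-\kappa}$ satisfies

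$$\sum_{i,k}P_iQ_k(M_{ik}-M'_{ik})^2\le r .$$

A *tame network classifier* outputs $1$ when $N(w,x)>0$ and $-1$ otherwise, where $N:\mathbb R^m\times\mathbb R^p\to\mathbb R$ is definable in an o-minimal expansion of the real field. By [26], this covers every fixed architecture built from arithmetic operations, ReLU, sigmoid, tanh and softmax.

**Property 1.**

(a) Assumption 1 implies Assumption 2 with $\kappa=d$.

(b) Tame network classifiers with $p\ge2$ inputs and $m\ge2$ weights satisfy both assumptions, with $\kappa=\min\{p,m\}$.

*Proof.* Given in Appendix A. ∎

It remains to define "almost every". A subset of $L_\infty(\mu)$ is *shy* if it lies in a Borel set $S$ for which some random element $\xi$ of a compact subset of $L_\infty(\mu)$ satisfies

$$\Pr(\eta_0+\xi\in S)=0\qquad\text{for every }\eta_0\in L_\infty(\mu). \tag{3}$$

In finite dimension, the shy sets are exactly the Lebesgue null sets. In general, they have empty interior and are preserved by translations and countable unions [18]. A statement is *prevalent*, or holds for *almost every target*, if the targets violating it form a shy set.

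## III. Isolated targets

### A. Formulation

Fast convergence follows when all nearly optimal predictors are close to one another. We ask for this only down to a given resolution. For $r\ge0$ and $\beta>0$, call $\eta$ *$(r,\beta)$-isolated* if

$$\|f-f'\|^2\le r+\frac{\mathcal E_\eta(f)+\mathcal E_\eta(f')}{\beta}\qquad\text{for all }f,f'\in\overline{\mathcal F}. \tag{4}$$

The case $r=0$ is the quadratic growth behind the rate $1/n$. For $r>0$, the condition permits ties between nearby predictors.

### B. Properties of isolated targets

Expanding (1) gives $\mathcal E_\eta(f)=\sup_{f'}\{\|f\|^2-\|f'\|^2-2\langle\eta,f-f'\rangle\}$. Therefore

$$|\mathcal E_\eta(f)-\mathcal E_{\eta'}(f)|\le4\|\eta-\eta'\|_1 . \tag{5}$$

**Property 2.**

(a) The $(r,\beta)$-isolated functions form a closed subset of $L_\infty(\mu)$. If $\eta'$ is $(r/2,\beta)$-isolated and $\|\eta-\eta'\|_1\le\beta r/16$, then $\eta$ is $(r,\beta)$-isolated.

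(b) If the target is $(r,\beta)$-isolated with $\beta\le1$, then for $n\ge2$ every ERM satisfies

$$\mathbb E\,\mathcal E_\eta(\hat f_n)\le\beta r+\frac{C\log n}{\beta n}. \tag{6}$$

*Proof.* Part (a) follows from (4) and (5). Part (b) is proved in Appendix B. ∎

If $\beta$ is of order $r^{(\kappa-1)/2}$ and $r=n^{-1/\kappa}$, both terms of (6) are of order $n^{-1/2-1/(2\kappa)}$, up to a logarithm. The next section shows that a bounded random perturbation achieves this value of $\beta$.

## IV. Random perturbation

### A. Bounded features

We first represent the whole class, approximately, by short coefficient vectors over features of pointwise norm at most one.

**Theorem IV.1.** *Under Assumptions 1 and 2, for every $r\in(0,1/2]$ there is a measurable map $v:\Omega\to\mathbb R^D$ taking finitely many values, with $|v(x)|\le1$, such that the following holds. For every $f\in\overline{\mathcal F}$ there is $u\in\mathbb R^D$ with*

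$$|u|\le Cr^{-(\kappa-1)/2}\log(1/r),\qquad\|f-u\cdot v\|^2\le r .$$

*Proof.* Given in Appendix C. ∎

### B. Isolation at every scale

We perturb by a clipped Gaussian combination of these features. Sliding a function toward its best approximation isolates it, and the sliding map does not decrease volume. By Theorem IV.1, the slide is short in the Gaussian coordinates, so it barely changes the density. The isolated functions must therefore carry most of the probability.

**Theorem IV.2.** *Under Assumptions 1 and 2, for every $r\in(0,1/2]$ there is a random function $\zeta$ in a finite-dimensional subspace of $L_\infty(\mu)$, with $\|\zeta\|_\infty\le1$, such that for all $\eta_0\in L_\infty(\mu)$, $\tau>0$ and $t\ge r^\kappa$,*

$$\Pr\big(\eta_0+\tau\zeta\text{ is not }(r,\tau t)\text{-isolated}\big)\le C\,t\,r^{-(\kappa-1)/2}\log^2(1/r).$$

*Proof.* Given in Appendix D. ∎

Put $r_j=2^{-j}$. Let $\zeta_1,\zeta_2,\dots$ be independent, with $\zeta_j$ supplied by Theorem IV.2 at scale $r_j$, and define

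$$\xi\triangleq\sum_{j\ge1}\frac{\zeta_j}{2j^2}. \tag{7}$$

Then $\|\xi\|_\infty<1$. Moreover, $\xi$ lies in a fixed compact set, namely a continuous image of a product of finite-dimensional unit balls.

Condition on all terms of (7) except the $j$th, and absorb them into $\eta_0$. Theorem IV.2 then gives, for $\sigma>0$ and $t\ge r_j^\kappa$,

$$\Pr\Big(\eta_0+\sigma\xi\text{ is not }\big(r_j,\tfrac{\sigma t}{2j^2}\big)\text{-isolated}\Big)\le C\,t\,r_j^{-(\kappa-1)/2}j^2. \tag{8}$$

## V. Theoretical results

### A. Upper bounds

The first result is uniform in the unperturbed target. It holds for all label distributions with the stated conditional mean.

**Theorem V.1.** *Let Assumptions 1 and 2 hold. Let $\sigma,\epsilon\in(0,1)$ and $\|\eta_0\|_\infty\le1-\sigma$. With probability at least $1-\epsilon$ over $\xi$, the target $\eta=\eta_0+\sigma\xi$ satisfies, for every ERM and all $n\ge2$,*

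$$\mathbb E\,\mathcal E_\eta(\hat f_n)\le\frac{C}{\sigma\epsilon}\,n^{-\frac12-\frac1{2\kappa}}\log^7n .$$

*Proof.* Put $t_j=c\epsilon\,r_j^{(\kappa-1)/2}j^{-4}$ and $\beta_j=\sigma t_j/(2j^2)$, with $c\le1$ small. By (8) and a union bound, with probability at least $1-\epsilon$ the target is $(r_j,\beta_j)$-isolated for every $j$ such that $t_j\ge r_j^\kappa$.

Given $n$, take $j=\lceil\kappa^{-1}\log_2n\rceil$, so that $\frac12n^{-1/\kappa}<r_j\le n^{-1/\kappa}$. If $t_j\ge r_j^\kappa$, then (6) holds with $(r_j,\beta_j)$. Otherwise $n\beta_j<1$, and (6) holds trivially because $\mathcal E_\eta\le4$. Finally,

$$\beta_jr_j\le n^{-\frac12-\frac1{2\kappa}},\qquad\frac1{n\beta_j}\le\frac{Cj^6}{\sigma\epsilon}\,n^{-\frac12-\frac1{2\kappa}}. \tag{9}$$

Since $j\le C\log n$, the claim follows. ∎

The main theorem makes no reference to a particular perturbation.

**Theorem V.2.** *Under Assumptions 1 and 2, almost every target $\eta$ has a unique best approximation $f^*$, and there are constants $c_\eta,C_\eta>0$ for which the following hold.*

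(a) *Every $f\in\overline{\mathcal F}$ with $\Delta=\|f-f^*\|>0$ satisfies*

$$\mathcal E_\eta(f)\ge c_\eta\,\frac{\Delta^{\kappa+1}}{\log^6(4/\Delta)} .$$

(b) *Every ERM satisfies $\mathbb E\,\mathcal E_\eta(\hat f_n)\le C_\eta\,n^{-\frac12-\frac1{2\kappa}}\log^7n$ for all $n\ge2$.*

*Proof.* Put $t_j=r_j^{(\kappa-1)/2}j^{-4}$ and $\beta_j=t_j/(2j^2)$. Then $t_j\ge r_j^\kappa$ for all large $j$. Let $S$ consist of the functions that fail to be $(r_j,\beta_j)$-isolated for infinitely many $j$. It is Borel by Property 2(a). By (8) with $\sigma=1$ and the Borel–Cantelli lemma, (3) holds. Thus $S$ is shy.

Fix a target $\eta\notin S$, so that $\eta$ is $(r_j,\beta_j)$-isolated for all $j\ge J$, say. By (4), two best approximations are within squared distance $r_j$ for all such $j$, so they coincide.

For (a), take the least $j\ge J$ with $r_j\le\Delta^2/2$. Since $\Delta\le2$, we have $r_j\ge2^{-J-2}\Delta^2$. Applying (4) to $f$ and $f^*$ gives $\mathcal E_\eta(f)\ge\beta_j\Delta^2/2$, which proves (a).

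For large $n$, part (b) follows from (6) by the calculation in (9). The remaining values of $n$ are absorbed into $C_\eta$. ∎

By Property 1, the theorem applies to every bounded class of pseudo-dimension $d$ with $\kappa=d$. It applies to tame network classifiers with $\kappa=\min\{p,m\}$. For example, a network of any fixed width and depth has rate $\widetilde O(n^{-3/4})$ on planar inputs, and $\widetilde O(n^{-2/3})$ on inputs in $\mathbb R^3$, for every $\mu$ and almost every target.

### B. Matching lower bound

**Theorem V.3.** *Let $d\ge1$, and let $\omega(n)$ be any positive sequence tending to infinity. There are a countable space $\Omega$, a probability measure $\mu$, and a class of binary classifiers of VC dimension $d$ with the following property. For every proper learner, possibly randomized and knowing $\mu$, the set of targets with*

$$\limsup_{n\to\infty}\ \omega(n)\,n^{\frac12+\frac1{2d}}\ \mathbb E\,\mathcal E_\eta(\hat f_n)=\infty \tag{10}$$

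*is not shy. Here the labels take the values $\pm1$.*

*Proof.* Given in Appendix E. ∎

Theorems V.2 and V.3 identify $1/2+1/(2d)$ as the exact exponent that dimension $d$ guarantees for almost every target.

They also separate two meanings of "most". Suppose that $\mathcal F$ consists of classifiers, that $f^*$ is a best approximation of $\eta$, and that $0<\delta\le1$. For classifiers,

$$\|f-f^*\|^2=2\|f-f^*\|_1=2\langle f^*,f^*-f\rangle .$$

Hence every $\eta'$ within uniform distance $\delta/2$ of $(1-\delta)\eta+\delta f^*$ satisfies $\mathcal E_{\eta'}(f)\ge\frac\delta2\|f-f^*\|^2$, and is $(0,\delta/4)$-isolated. By (6), the rate $(\log n)/n$ holds on an open dense set of targets. For $d\ge2$, Theorem V.3 shows that the complement of this set need not be null.

## VI. Summary and discussions

For a fixed class of dimension $d$ and a fixed input distribution, the targets that force agnostic rates close to $n^{-1/2}$ form a null set. Outside it, ERM converges at rate $n^{-1/2-1/(2d)}$ up to logarithms, and no proper learner has a better exponent in general. The perturbation (7) depends on $\mathcal F$ and $\mu$, but it is used only in the analysis.

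The results have three limits. First, the lower bound concerns the worst class of each dimension. We do not claim that the network exponent is sharp for a given architecture, and we have not optimized the logarithms. Second, the lower bound concerns proper learners, since an improper learner can outperform every member of a misspecified class. Third, a structured family of targets can itself be shy. Determining the prevalent rate within such a family, for example a Hölder space, is a natural next problem.

## Appendix A: Proof of Property 1

(a) Apply (2) to the measure with masses $Q_k$ at the points $x_k$, and replace each $f_i$ by its nearest member of $\mathcal N$. The resulting matrix has at most $Cr^{-d}$ distinct rows, and its weighted squared error is at most $r$.

(b) We use two published results.

- A family of sets definable in an o-minimal structure and indexed by $k$ real parameters has $O(t^k)$ traces on any $t$ points [27, Theorem 1.1].
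- If a set system on a finite set has this trace bound with $k>1$, then any subfamily whose pairwise normalized Hamming distances exceed $r$ has $O(r^{-k})$ members [23, Lemma 5.14]. Repeating points and approximating weights by rationals extends this to any probability vector.

The first result gives finite VC dimension. Definability also makes the classifier jointly Borel in $(w,x)$, so Assumption 1 holds.

Apply both results to the rows of $M$, with $k=m$ and weights $Q$. Replacing each row by its nearest member of a maximal $r/4$-separated subfamily gives rank $O(r^{-m})$ and weighted squared error at most $r$. Exchanging the roles of inputs and weights, the same argument applies to the columns, with weights $P$, and gives rank $O(r^{-p})$. ∎

## Appendix B: Proof of Property 2(b)

We use offset symmetrization, as in [28]. Let $\mathsf P$ and $\mathsf P_n$ denote population and sample averages. Fix a best approximation $f^*$, and for $f\in\mathcal F$ put

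$$z_f=(f(X)-Y)^2-(f^*(X)-Y)^2 .$$

Then $\mathsf Pz_f=\mathcal E_\eta(f)$, $|z_f|\le4$, and $\mathsf Pz_f^2\le16\|f-f^*\|^2$.

For either choice $w_f=z_f$ or $w_f=-z_f^2$, and for $0<\gamma\le1$, we claim that

$$\mathbb E\sup_f\big[(\mathsf P-\mathsf P_n)w_f-\gamma(\mathsf P+\mathsf P_n)w_f^2\big]\le\frac{C\log n}{\gamma n}. \tag{11}$$

Introduce an independent copy of the sample and independent uniform signs $\varepsilon_i$. Writing $w_{f,i}$ for the value on the $i$th example, the left side of (11) is at most

$$\frac2n\,\mathbb E\sup_f\sum_i\big(\varepsilon_iw_{f,i}-\gamma w_{f,i}^2\big).$$

Condition on the sample, and apply (2) to the empirical measure with $r=n^{-2}$. Both $w_f$ and $w_f^2$ are Lipschitz in $f(X)$, so restricting to the resulting $Cn^{2d}$ functions changes the last display by at most $C/n$. For each fixed $f$,

$$\mathbb E_\varepsilon\exp\Big(2\gamma\sum_i(\varepsilon_iw_{f,i}-\gamma w_{f,i}^2)\Big)\le1 .$$

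The expected maximum of the sums is therefore at most $\log(Cn^{2d})/(2\gamma)$. This proves (11).

Let $\alpha=\beta/32$. Then

$$
\begin{aligned}
(\mathsf P-\mathsf P_n)z_f-\alpha\mathsf Pz_f^2
={}&\Big[(\mathsf P-\mathsf P_n)z_f-\tfrac\alpha3(\mathsf P+\mathsf P_n)z_f^2\Big]\\
&+\tfrac\alpha2\Big[(\mathsf P-\mathsf P_n)(-z_f^2)-\tfrac13(\mathsf P+\mathsf P_n)z_f^2\Big].
\end{aligned}
$$

Apply (11) to the first bracket with $\gamma=\alpha/3$. Since $z_f^2\ge z_f^4/16$, it applies to the second with $\gamma=1/48$. The expected supremum of the left side is thus at most $C\log n/(\beta n)$.

By (4), $\alpha\mathsf Pz_f^2\le\frac12(\beta r+\mathcal E_\eta(f))$. By the definition of ERM, $\mathbb E\,\mathsf P_nz_{\hat f_n}\le1/n+\inf_f\mathsf Pz_f=1/n$. Adding the three bounds gives

$$\mathbb E\,\mathcal E_\eta(\hat f_n)\le\frac1n+\frac{C\log n}{\beta n}+\frac12\big(\beta r+\mathbb E\,\mathcal E_\eta(\hat f_n)\big),$$

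and (6) follows. ∎

## Appendix C: Proof of Theorem IV.1

It suffices to obtain squared error $Cr$, since we can then replace $r$ by $r/C$. Put $\gamma=r^{-(\kappa-1)/2}\log(1/r)$.

*Reduction to a matrix.* By (2), choose $f_1,\dots,f_N\in\mathcal F$ such that every member of $\overline{\mathcal F}$ is within distance $\sqrt r$ of one of them. Partition $\Omega$ into finitely many nonempty measurable cells $B_k$, on each of which every $f_i$ varies by at most $\sqrt r$. Pick $x_k\in B_k$, and put $M_{ik}=f_i(x_k)$ and $\mu_k=\mu(B_k)$.

We seek Euclidean vectors $u_i,v_k$ for which all the quantities

$$\phi_i=\frac{|u_i|^2}{\gamma}+\frac1r\sum_k\mu_k(M_{ik}-u_i\cdot v_k)^2,\qquad\psi_k=\frac{|v_k|^2}{\gamma}$$

are at most $C$. These are nonnegative continuous convex functions of the joint Gram matrix of the vectors, which ranges over the positive semidefinite cone. By the minimax theorem, it suffices to show that for all probability vectors $P,Q$ there are vectors with

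$$\sum_iP_i\phi_i+\sum_kQ_k\psi_k\le C. \tag{12}$$

*Singular values.* Put $\bar Q_k=(Q_k+\mu_k)/2$ and $W_{ik}=(P_i\bar Q_k)^{1/2}M_{ik}$. Let $s_1\ge s_2\ge\cdots$ be the singular values of $W$, with left and right singular vectors $y_l,z_l$. We have $\sum_ls_l^2\le1$. Assumption 2 and the Eckart–Young theorem give

$$\sum_{l>A\rho^{-\kappa}}s_l^2\le\rho\qquad(0<\rho\le1). \tag{13}$$

Let $R=Ar^{-\kappa}$. By Cauchy–Schwarz, the singular values with $l\le A$ sum to at most $\sqrt A$. For each integer $0\le j<\log_2(1/r)$, those with $A2^{j\kappa}<l\le A2^{(j+1)\kappa}$ sum to at most

$$\big(A2^{(j+1)\kappa}\,2^{-j}\big)^{1/2}\le Cr^{-(\kappa-1)/2}.$$

Hence $\sum_{l\le R}s_l\le C\gamma$. Define

$$u_i=P_i^{-1/2}\big(\sqrt{s_l}\,y_l(i)\big)_{l\le R},\qquad v_k=\bar Q_k^{-1/2}\big(\sqrt{s_l}\,z_l(k)\big)_{l\le R},$$

taking the zero vector when the weight is zero. Then $\sum_iP_i|u_i|^2$ and $\sum_k\bar Q_k|v_k|^2$ are at most $C\gamma$. By (13),

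$$\sum_{i,k}P_i\bar Q_k(M_{ik}-u_i\cdot v_k)^2\le r .$$

Since $Q_k\le2\bar Q_k$ and $\mu_k\le2\bar Q_k$, this proves (12).

*The features.* Take vectors with all $\phi_i,\psi_k\le C$. Divide each $v_k$ by $\sqrt{C\gamma}$, and multiply each $u_i$ by the same number. Now $|v_k|\le1$ and $|u_i|\le C\gamma$. Set $v(x)=v_k$ on $B_k$. If $\|f-f_i\|\le\sqrt r$, the triangle inequality gives $\|f-u_i\cdot v\|\le(2+\sqrt C)\sqrt r$. ∎

## Appendix D: Proof of Theorem IV.2

Put $L=\log(1/r)$ and $\beta=\tau t$. Apply Theorem IV.1 at accuracy $r/16$, and let $\Gamma=Cr^{-(\kappa-1)/2}L$ be its bound on $|u|$. Define $T:\mathbb R^D\to L_2(\mu)$ by $Tu=u\cdot v$.

Let $g$ be a standard Gaussian vector in $\mathbb R^D$, with density $\varphi$, and put $a=((4\kappa+2)L)^{-1/2}\le1$. Define $\zeta$ by clipping $aTg$ pointwise to $[-1,1]$. It is constant on each of the finitely many level sets of $v$, so it lies in a finite-dimensional subspace. We first study the unclipped function $\eta_g=\eta_0+\tau aTg$.

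*Step 1: linear coordinates.* Put $\lambda=r/(16\Gamma^2)$ and $\Sigma=T^*T+\lambda I$. For $h\in L_2(\mu)$, the vector $b(h)=\Sigma^{-1}T^*h$ minimizes $\|h-Tu\|^2+\lambda|u|^2$ over $u$. Comparison with the vector in Theorem IV.1 gives, for $f\in\overline{\mathcal F}$,

$$\|f-Tb(f)\|^2\le r/8,\qquad|b(f)|^2\le2\Gamma^2. \tag{14}$$

Comparison with $u=0$ shows that the linear map $b$ has norm at most $4\Gamma/\sqrt r$. By (2), for $0<y\le3$ the set $b(\overline{\mathcal F})$ is covered by $C(y^2r)^{-d}$ balls of radius $y\Gamma$. Its diameter is less than $3\Gamma$, so Dudley's entropy integral [24] gives

$$\mathbb E\sup_{f\in\overline{\mathcal F}}g\cdot b(f)\le C\Gamma\sqrt L. \tag{15}$$

*Step 2: sliding isolates.* For each $g\in\mathbb R^D$, let $f_g$ minimize

$$J_g(f)=(1-2\beta)\|f\|^2-2\langle\eta_g,f\rangle$$

over $\overline{\mathcal F}$. The objective is jointly continuous and $\overline{\mathcal F}$ is compact, so $f_g$ can be chosen Borel in $g$. Put

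$$\theta=2t/a,\qquad\Phi(g)=g+\theta\,b(f_g),\qquad h=Tb(f_g).$$

Then $\eta_{\Phi(g)}=\eta_g+2\beta h$, and

$$\|f\|^2-2\langle\eta_{\Phi(g)},f\rangle=J_g(f)+2\beta\|f-h\|^2-2\beta\|h\|^2 .$$

Subtract the same identity for $f_g$, and use $J_g(f)\ge J_g(f_g)$ together with (14). This gives

$$\mathcal E_{\eta_{\Phi(g)}}(f)\ge2\beta\big(\|f-h\|^2-r/8\big)\qquad\text{for all }f\in\overline{\mathcal F}.$$

Since $\|f-f'\|^2\le2\|f-h\|^2+2\|f'-h\|^2$, the function $\eta_{\Phi(g)}$ is $(r/2,\beta)$-isolated. Thus $\Phi$ maps all of $\mathbb R^D$ into the closed set

$$G=\{g:\eta_g\text{ is }(r/2,\beta)\text{-isolated}\}.$$

*Step 3: sliding does not decrease volume.* Adding the inequalities $J_g(f_g)\le J_g(f_{g'})$ and $J_{g'}(f_{g'})\le J_{g'}(f_g)$ gives $\langle T(g-g'),f_g-f_{g'}\rangle\ge0$. Equivalently,

$$(g-g')\cdot\Sigma\big(b(f_g)-b(f_{g'})\big)\ge0 .$$

In the Euclidean norm $|u|_\Sigma=(u\cdot\Sigma u)^{1/2}$, it follows that $|\Phi(g)-\Phi(g')|_\Sigma\ge|g-g'|_\Sigma$. So $\Phi$ is injective and its inverse is $1$-Lipschitz. Lebesgue measure is a multiple of the $D$-dimensional Hausdorff measure of this norm. Hence $\operatorname{vol}(\Phi^{-1}(E))\le\operatorname{vol}(E)$ for every Borel set $E$.

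Using this and $\Phi(\mathbb R^D)\subset G$,

$$
\begin{aligned}
\Pr(g\in G)&=\int_0^\infty\operatorname{vol}\big(G\cap\{\varphi>y\}\big)\,dy\\
&\ge\int_0^\infty\operatorname{vol}\{\varphi\circ\Phi>y\}\,dy=\int\varphi(\Phi(g))\,dg\\
&=\mathbb E\exp\Big(-\theta\,g\cdot b(f_g)-\tfrac12\theta^2|b(f_g)|^2\Big)\\
&\ge1-C\theta\Gamma\sqrt L-\theta^2\Gamma^2 .
\end{aligned}
$$

The last line uses $e^{-x}\ge1-x$, (14) and (15). As $\theta\le Ct\sqrt L$, we obtain $\Pr(g\notin G)\le Ct\Gamma L$ when $t\Gamma L\le1$. The same bound is trivial otherwise.

*Step 4: clipping.* Let $e=\|aTg-\zeta\|_1$. At each $x$, the variable $g\cdot v(x)$ is centered Gaussian with variance at most one. For a standard normal $Z$, therefore,

$$\mathbb Ee\le\mathbb E(a|Z|-1)_+\le\exp\big(-1/(2a^2)\big)=r^{2\kappa+1}\le t^2r .$$

Markov's inequality gives $\Pr(e>tr/16)\le16t$. If $g\in G$ and $e\le tr/16$, then $\eta_0+\tau\zeta$ is $(r,\beta)$-isolated by Property 2(a). The total failure probability is at most $Ct\Gamma L+16t$, which is the stated bound. ∎

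## Appendix E: Proof of Theorem V.3

*Step 1: the class.* We use primes $32<q_1<q_2<\cdots$, chosen below. Let $V_j=\mathbb F_{q_j}^d$, and let $\mathcal A_j$ be its set of affine hyperplanes, so that $\operatorname{card}(\mathcal A_j)\ge q_j^d$.

A *node of depth $j$* is a sequence $w\in\mathcal A_1\times\cdots\times\mathcal A_{j-1}$. Let $D_j$ be the number of such nodes, with $D_1=1$. Each carries a *block* $\{w\}\times V_j$. Let $\Omega$ be the disjoint union of all blocks, and let $\mu$ spread mass $2^{-j}$ uniformly over the points of depth $j$.

One hyperplane in one block of depth $j$ has mass $\pi_j=2^{-j}/(D_jq_j)$. Since $D_{j+1}\ge D_jq_j^d$,

$$\sum_{i>j}\pi_i\le\pi_jq_j^{-d}. \tag{16}$$

The class has one member for each path $(H_1,H_2,\dots)\in\prod_j\mathcal A_j$. This member equals $1$ on $\bigcup_j\{(H_1,\dots,H_{j-1})\}\times H_j$, and $-1$ elsewhere.

We check that the VC dimension is $d$. Suppose that $x$ and $y$ lie in different blocks, with $y$ at least as deep as $x$. Then $f(y)=1$ determines $f(x)$. So a shattered set lies in one block, where each trace is a hyperplane or empty. Among $d+1$ points of a block, either no hyperplane contains them all, or one lies in the affine hull of the others and cannot be excluded alone. Conversely, the $d$ unit vectors of $V_1$ are shattered by the hyperplanes $\sum_{i\in I}x_i=1$ for $I\ne\emptyset$, together with $\sum_ix_i=0$.

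Define

$$\delta_j=\min\Big\{\tfrac18,\ \sqrt{D_j}\,q_j^{-(d-1)/2}\Big\},\qquad n_j=\Big\lfloor\frac{q_j}{16\delta_j^2}\Big\rfloor .$$

Fix the earlier primes and let $q_j\to\infty$. Then $n_j$ is of order $q_j^d$, and $\delta_j\pi_j$ is of order $q_j^{-(d+1)/2}$. We can therefore choose the primes successively so that

$$\omega(n_j)\,n_j^{\frac12+\frac1{2d}}\,\delta_j\pi_j\ge j. \tag{17}$$

*Step 2: a random center.* Fix a proper learner, and let $S$ be the set of targets satisfying (10). For each $n$, the expected excess risk is continuous in the target for the $L_1$ norm, by (5) and the continuity of the sample law in total variation. Hence $S$ is Borel, and the events below are jointly measurable.

Suppose that $S$ is shy, with a witness $\xi$ as in (3). By compactness, some ball of radius $1/16$ has positive probability. After conditioning on this ball and translating, we may assume $\|\xi\|_\infty\le1/16$.

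Independently for each $j$, and independently of $\xi$, draw a uniform nonzero $a_j\in V_j$ and a uniform ordered pair of distinct elements $b_j^+,b_j^-\in\mathbb F_{q_j}$. They define two disjoint hyperplanes $H_j^\pm=\{x:a_j\cdot x=b_j^\pm\}$. In every block of depth $j$, let $\eta_0$ equal $\frac12\pm\delta_j$ on $H_j^\pm$, and zero elsewhere.

Fix a value of $\xi$ and put $\eta=\eta_0+\xi$, so that $\|\eta\|_\infty\le11/16$. We will show that $\eta\in S$ with probability at least $15/32$ over $\eta_0$.

*Step 3: the perturbation rarely separates the pair.* Let $G_j$ be the event that, in every block of depth $j$, the averages of $\xi$ over $H_j^+$ and $H_j^-$ differ by at most $\delta_j$. We claim that $\Pr(G_j)\ge15/16$. If $\delta_j=1/8$, the event is certain.

Otherwise, write $q=q_j$ and fix a node $w$ of depth $j$. For uniform $(a,b)\in V_j\times\mathbb F_q$, the events $\{a\cdot x=b\}$, $x\in V_j$, are pairwise independent and have probability $1/q$. Hence

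$$q^{1-d}\sum_{x\in V_j}\xi(w,x)\,\mathbf 1\{a\cdot x=b\}$$

has variance at most $q^{1-d}/256$. Conditioned on $a\ne0$, this variable is the average of $\xi$ over a uniform hyperplane, and its second moment about the original mean at most doubles.

Apply Chebyshev's inequality at level $\delta_j/2$ to each of $H_j^\pm$, and sum over the $D_j$ blocks. This gives $\Pr(G_j^c)\le D_jq^{1-d}/(16\delta_j^2)=1/16$.

*Step 4: the cost of a wrong choice.* Assume that $G_j$ holds. In every block of depth $j$, the average of $\eta$ over $H_j^+$ is at least $7/16$, and it exceeds the average over $H_j^-$ by at least $\delta_j$. Any other hyperplane has at most a fraction $1/q_j$ of its points in each of $H_j^\pm$. Its average is therefore at most $1/q_j+1/16<3/16$.

For a classifier $f$, the quantity $\|f-\eta\|^2$ equals $-4\int_{\{f=1\}}\eta\,d\mu$ plus a term independent of $f$. Suppose that the path of $f$ has $H_j\ne H_j^+$, and replace that entry by $H_j^+$. The integral is unchanged at smaller depths and gains at least $\delta_j\pi_j$ at depth $j$. By (16), it loses at most $2\pi_jq_j^{-d}\le\delta_j\pi_j/2$ at greater depths. Thus

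$$H_j\ne H_j^+\quad\Longrightarrow\quad\mathcal E_\eta(f)\ge2\delta_j\pi_j. \tag{18}$$

*Step 5: the choice cannot be learned.* Exchange $H_j^+$ and $H_j^-$, leaving everything else fixed. This preserves the law of $\eta_0$ and the event $G_j$. It changes $\eta$ by $2\delta_j$ on a set of mass at most $1/q_j$.

The Kullback–Leibler divergence between $\pm1$ labels with means $u,u'\in[-\frac{11}{16},\frac{11}{16}]$ is at most $(u-u')^2/(1-u'^2)\le2(u-u')^2$. The two laws of a sample of size $n_j$ therefore have divergence at most $8n_j\delta_j^2/q_j\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

For at least one of the two orderings, the learner's $j$th entry thus differs from $H_j^+$ with probability at least $1/4$. Together with (18) and Step 3, this gives

$$\Pr_{\eta_0}\Big(\mathbb E\,\mathcal E_\eta(\hat f_{n_j})\ge\tfrac12\delta_j\pi_j\Big)\ge\frac{15}{32}\qquad\text{for every }j .$$

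By the reverse Fatou lemma, infinitely many of these events occur with probability at least $15/32$. In that case $\eta\in S$, by (17). This holds for every value of $\xi$, so Fubini's theorem gives a fixed $\eta_0$ with $\Pr_\xi(\eta_0+\xi\in S)\ge15/32$. This contradicts (3). ∎
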